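\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Target-Risk Rate for\\ Latent-Space Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Kang, Xiang, Yang and Zhou bound the target excess risk of a ReLU classifier trained with estimated importance weights on a learned sufficient representation. Their rate has a prediction term and a density-ratio term. We give a short proof of their theorem that never analyzes the density-ratio estimator. It uses only that the weights are bounded above and below, and it shows that the density-ratio term can be deleted. Local Rademacher complexities, covering numbers and bit-extraction approximation theorems are not needed. The only results quoted are symmetrization, Massart's finite-class inequality and Warren's bound on polynomial sign patterns.
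\end{abstract}

\section{Introduction}\label{sec:intro}
Under covariate shift, a classifier is trained on one input distribution and evaluated on another, and the law of the label given the input is the same for both. \citet{jiao2026} propose to learn a $d$-dimensional representation, estimate the density ratio of that representation from $m$ unlabeled observations, and minimize a weighted logistic loss on $n$ labeled observations. Their main theorem, stated in their Section 3.2, assumes that the learned representation is sufficient. It bounds the expected target excess risk by
\begin{equation}\label{eq:known}
 \widetilde O\left(n^{-\frac{\beta}{2\beta+d}}+m^{-\frac{\beta'}{2\beta'+d}}\right).
\end{equation}
Here $\beta$ and $\beta'$ (their $\beta_{\mc H}$ and $\beta_{\ddot\Phi}$) are the H\"older indices of the Bayes score and of the log density ratio in the learned coordinates.

Their proof compares the target risk with the weighted source risk additively. The difference is controlled by the error of the weights, so a rate for the ratio estimator has to be proved as well. We compare the \emph{excess} risks instead. Under sufficiency, both are integrals of one nonnegative function, one against the true ratio and the other against the fitted weights. The first is therefore at most a constant times the second, however inaccurate the weights are. The proof has three steps.

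\begin{itemize}
\item \textit{Comparison of excess risks.} The observation above removes the ratio estimator from the analysis, together with the second term of \eqref{eq:known} and the smoothness assumption on the ratio.
\item \textit{Integration over thresholds.} The logistic loss of a bounded score $h$ is an integral of the indicators $\mathbf 1\{h>t\}$. One count of sign patterns then bounds the stochastic error.
\item \textit{A weaker approximation requirement.} The excess loss is quadratic in the error of the score. We thus need only the square root of the accuracy used in the original proof, and a direct construction from local Taylor polynomials provides it.
\end{itemize}

The estimator and the network sizes are unchanged. Table \ref{tab:proofs} lists what each proof uses. In the table, $N$ is the order of the depth and width, up to a logarithm.

\begin{table}[htbp]
\centering\small
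\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & \citet{jiao2026} & This paper\\
\midrule
Ratio estimation & Variance condition, contraction, and the localization theorem of \citet{bartlett2005} & Not needed\\
Stochastic error & Sign patterns, pseudodimension, Sauer's lemma, covering numbers & Sign patterns\\
Approximation & Accuracy $N^{-4\beta/d}$, quoted from \citet{jiao2023} & Accuracy $N^{-2\beta/d}$, proved here\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs}
\label{tab:proofs}
\end{table}

\subsection{Related Work}
\noindent\textit{Weighting under correct specification.}
We know of no proof of \eqref{eq:known} other than the original one. The principle behind our first step, however, is well known: a correctly specified model does not need importance weights \citep{shimodaira2000}. With a bounded density ratio, the rate of an unweighted estimator passes to the target domain \citep{ma2023}, and \citet[Section 2.4]{xu2025} write out the change of measure for squared error. \citet{hanneke2019} study comparisons of source and target excess risks in general. The closest results for weighted estimators are those of \citet{gogolashvili2023}, who treat kernel ridge regression with arbitrary weights, and \citet[Section 5.1]{vanderlaan2026}, who notes that weight errors are of higher order under realizability. \citet{feng2024} bound the errors of both unweighted and reweighted deep quantile estimators. What we add is that this principle covers the estimator of \citet{jiao2026} under their own hypotheses, and that the remaining estimates can be made elementary.

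\noindent\textit{Network estimates.}
The threshold integral is a case of the mixture representation of proper losses \citep{schervish1989,buja2005}. The layer-by-layer count is the argument of \citet{bartlett1998} and \citet{bartlett2019}. Our approximating network is that of \citet{yarotsky2017}, rearranged with extra units that carry the input and a running sum, as in \citet{daubechies2022}. We include both arguments in full. The sharper approximation theorem of \citet[Corollary 3.1]{jiao2023} builds on the bit-extraction construction of \citet{lu2021}. The quadratic bound on the logistic excess loss is standard, and \citet{jiao2026} use it for their domain classifier.

\subsection{Outline}
Section \ref{sec:problem} describes the model and the estimator. Section \ref{sec:analysis} states the theorem and three lemmas, and Section \ref{sec:comparisons} applies the theorem to other weights. Section \ref{sec:conclusion} concludes. The appendix proves the lemmas and the theorem.

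\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
\noindent\textit{Notation.}
The source and target laws of $(X,Y)\in\mc X\times\{0,1\}$, with $\mc X\subseteq\R^p$, are $P_{\mc S}$ and $P_{\mc T}$. Put $\sigma(t)=1/(1+e^{-t})$, $\varrho(t)=\max\{t,0\}$ and $\ell(a,y)=\log(1+e^a)-ya$. A map $R$ is \emph{sufficient} if $Y$ is independent of $X$ given $R(X)$. The value of a constant $C$ may vary from line to line. As in \citet{jiao2026}, we take empirical minimizers to exist, and estimators and suprema to be measurable.

\begin{definition}[H\"older class]
Let $\beta>0$ and $\alpha=\lceil\beta\rceil-1$. A function on $[0,1]^d$ is $\beta$-H\"older with radius $B$ if its partial derivatives of order at most $\alpha$ are bounded by $B$, and those of order $\alpha$ are $(\beta-\alpha)$-H\"older continuous with constant $B$. Other cubes are reduced to $[0,1]^d$ by an affine map.
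\end{definition}

\begin{definition}[Clipped ReLU networks]
A network alternates affine maps with coordinatewise applications of $\varrho$ and ends with a scalar affine map. Its depth is the number of hidden layers. Its width is the largest dimension of a layer, the input included. It is clipped if it ends with the map $z\mapsto-\mc B+\varrho(z+\mc B)-\varrho(z-\mc B)$, which projects $z$ onto $[-\mc B,\mc B]$ for a fixed $\mc B>0$.
\end{definition}

\subsection{Covariate Shift and Weighted Prediction}
\begin{assumption}\label{ass:shift}
Some map $R^*$ is sufficient in both domains, and $P(Y=1\mid R^*(X))=\sigma(h^*(R^*(X)))$ holds in both domains with the same function $h^*$.
\end{assumption}

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d.\ sample from $P_{\mc S}$, called the prediction fold. Let
\[
 \hat R:\mc X\to\R^d,\qquad w:\mc X\to[e^{-M},e^M]
\]
be a random representation and a random weight function, jointly independent of this fold, with $M\geq0$ fixed. Write $U=\hat R(X)$ and $U_i=\hat R(X_i)$. Holding $(\hat R,w)$ fixed, define for a score $h:\R^d\to\R$
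\begin{gather*}
 \mc R_w(h)=\E_{P_{\mc S}}[w(X)\ell(h(U),Y)],\qquad
 \widehat{\mc R}_w(h)=\frac1n\sum_{i=1}^nw(X_i)\ell(h(U_i),Y_i),\\
 \mc E_{\mc T}(h,\hat R)=\E_{P_{\mc T}}\big[\ell(h(U),Y)-\ell(h^*(R^*(X)),Y)\big].
\end{gather*}
The estimator $\hat h$ minimizes $\widehat{\mc R}_w$ over a network class $\mc H$.

Algorithm 1 of \citet{jiao2026} has this form. Its first stage fits $\hat R$ on $n_R$ observations. Its second stage fits a domain score $\hat\phi_d$, clipped to $[-M,M]$, on $m$ observations and sets $w=\exp(\hat\phi_d\circ\hat R)$. All inputs to these two stages are independent of the prediction fold.

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Conditions}
\begin{assumption}\label{ass:ratio}
The ratio $r^*=dP_{\mc T}(X)/dP_{\mc S}(X)$ exists and is at most $C_r<\infty$.
\end{assumption}

\begin{assumption}\label{ass:sufficient}
There are a compact cube $K_U\subset\R^d$ and a radius $B$ such that almost every realization of $\hat R$ has the following properties.
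\begin{enumerate}[(i)]
\item It is sufficient under $P_{\mc S}$, and $U\in K_U$ almost surely.
\item $P_{\mc S}(Y=1\mid U)=\sigma(h_0(U))$, where $h_0$ is $\beta$-H\"older on $K_U$ with radius $B$ and $|h_0|\leq\mc B$. The function $h_0$ may depend on $\hat R$.
\end{enumerate}
\end{assumption}

\begin{definition}[Predictor class]\label{def:class}
Put $N_n=n^{d/(8\beta+4d)}$ and fix $0<c_1\leq c_2$. The class $\mc H$ consists of all clipped networks of depth at most $\mc D$ and width at most $\mc W$, where the integers $\mc D$ and $\mc W$ lie between $c_1N_n\log(en)$ and $c_2N_n\log(en)$.
\end{definition}

These conditions are among the hypotheses of the main theorem of \citet{jiao2026}. That theorem also assumes a positive lower bound on $r^*$, smoothness of the latent log density ratio, and a particular architecture for $\hat\phi_d$. We do not use these three assumptions.

\subsection{Explicit Target-Risk Rate}
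\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:shift}, \ref{ass:ratio} and \ref{ass:sufficient} hold, and let $\mc H$ be as in Definition \ref{def:class}. For every $n\geq2$,
\begin{equation}\label{eq:main}
 \E\,\mc E_{\mc T}(\hat h,\hat R)\leq Cn^{-\frac{\beta}{2\beta+d}}\log^{5/2}(en),
\end{equation}
where $C$ depends only on $d,\beta,B,\mc B,M,C_r,c_1,c_2$. In particular, Algorithm 1 of \citet{jiao2026} satisfies \eqref{eq:known}, with constants uniform in $n$, $m$, $n_R$ and the realization of $\hat R$.
\end{theorem}

The proof, in Appendix \ref{app:main}, combines three lemmas. The first two are stated under the hypotheses of the theorem, for a fixed realization of $(\hat R,w)$.

\begin{lemma}[Comparison]\label{lem:compare}
Every bounded measurable $h$ satisfies
\[
 \mc E_{\mc T}(h,\hat R)\leq C_re^M\{\mc R_w(h)-\mc R_w(h_0)\},\qquad
 \mc R_w(h)-\mc R_w(h_0)\leq\frac{e^M}8\sup_{K_U}|h-h_0|^2.
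\]
\end{lemma}

\begin{lemma}[Stochastic error]\label{lem:stochastic}
With $L=\mc D+1$,
\[
 \E\sup_{h\in\mc H}\{\mc R_w(h)-\widehat{\mc R}_w(h)\}
 \leq8\mc Be^ML\mc W\sqrt{\frac{\log(4enL\mc W)}n}.
\]
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
Let $f$ be $\beta$-H\"older on $K_U$ with radius $B$, and let $|f|\leq\mc B$. For every real $N\geq1$, some clipped network $g$ of width at most $C_0N$ and depth at most $C_0N\log(eN)$ satisfies $\sup_{K_U}|g-f|\leq C_0N^{-2\beta/d}$. The constant $C_0$ depends only on $d,\beta,B$.
\end{lemma}

\section{Comparisons}\label{sec:comparisons}
Theorem \ref{thm:main} does not require $w$ to be a function of $U$ or to estimate a density ratio. It therefore also covers the control methods of \citet{jiao2026} that use the learned representation.

\begin{corollary}\label{cor:weights}
Under the hypotheses of Theorem \ref{thm:main}, the bound \eqref{eq:main} holds for unit weights, for original-space weights $\exp(\hat\phi(X))$ with $|\hat\phi|\leq M$, and for tempered weights $\exp(\gamma\hat\phi_d(U))$ with $0<\gamma\leq1$. In each case the weights and $\hat R$ are fitted independently of the prediction fold.
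\end{corollary}

Indeed, each of these weights lies in $[e^{-M},e^M]$. Table 1 of \citet{jiao2026} distinguishes latent from original-space weights by the dimension, $d$ or $p$, in the ratio-estimation term. Both bounds remain valid, but by Corollary \ref{cor:weights} that term can be dropped from each, after which they coincide. This does not affect their comparison of leading risk constants in fixed finite-dimensional classes, which allows misspecification.

\section{Conclusion}\label{sec:conclusion}
For a sufficient representation and a bounded density ratio, the rate \eqref{eq:known} follows from a change of measure, a count of sign patterns and a local Taylor construction, and its second term is unnecessary. We do not claim that the exponent in \eqref{eq:main} is optimal. The comparison relies on a Bayes score common to the two domains in the learned coordinates. It does not replace the separate bounds of \citet{jiao2026} for insufficient representations.

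\appendix
\section{Proofs}
The three quoted facts (F1)--(F3) are stated in Appendix \ref{app:facts}.

\subsection{Proof of Lemma \ref{lem:compare}}
\begin{proof}
By Assumption \ref{ass:shift}, $P(Y=1\mid X)=\sigma(h^*(R^*(X)))$ in both domains. In the source domain this probability also equals $\sigma(h_0(U))$, by Assumption \ref{ass:sufficient}. Hence $h^*(R^*(X))=h_0(U)$ almost surely under $P_{\mc S}$, and also under $P_{\mc T}$ by absolute continuity. In either domain, the conditional mean of $\ell(h(U),Y)-\ell(h_0(U),Y)$ given $X$ is therefore
\[
 \kappa=\log(1+e^{h(U)})-\log(1+e^{h_0(U)})-\sigma(h_0(U))\{h(U)-h_0(U)\}.
\]
The function $\log(1+e^t)$ has derivative $\sigma(t)$ and second derivative in $[0,1/4]$, so $0\leq\kappa\leq\{h(U)-h_0(U)\}^2/8$. Moreover,
\[
 \mc E_{\mc T}(h,\hat R)=\E_{P_{\mc S}}[r^*(X)\kappa],\qquad
 \mc R_w(h)-\mc R_w(h_0)=\E_{P_{\mc S}}[w(X)\kappa].
\]
The two claims follow from $r^*\leq C_re^Mw$ and $w\leq e^M$.
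\end{proof}

\subsection{Proof of Lemma \ref{lem:stochastic}}
\begin{proof}
Let $f_\theta$, $\theta\in\R^S$, be the general network with $\mc D$ hidden layers of $\mc W$ units, so that $S\leq2L\mc W^2$. For $h\in\mc H$ and $t\in\R$, the function $h-t$ equals some $f_\theta$: pad with zero weights, insert identity layers after the last hidden layer, and shift the output bias. Fix the sample and put
\[
 A=\big\{(\mathbf 1\{f_\theta(U_i)>0\})_{i=1}^n:\theta\in\R^S\big\}.
\]

To bound $|A|$, record for each of the $L$ affine layers which of its outputs on $U_1,\ldots,U_n$ are positive. Each layer has at most $n\mc W$ such outputs. Once the records of the earlier layers are fixed, every earlier ReLU acts at each $U_i$ as zero or as the identity. The outputs of the current layer then agree with fixed polynomials in $\theta$ of degree at most $L$. Apply (F3), listing each polynomial $S$ times so that there are at least $S$ of them. The current layer has at most $2(2enL\mc W)^S\leq(4enL\mc W)^S$ possible records. Multiplying over the layers gives
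\begin{equation}\label{eq:count}
 \log|A|\leq2L^2\mc W^2\log(4enL\mc W).
\end{equation}

Since $\partial_z\ell(z,y)=\sigma(z)-y$, we have for $|z|\leq\mc B$
\[
 \ell(z,y)=\ell(-\mc B,y)+\int_{-\mc B}^{\mc B}(\sigma(t)-y)\mathbf 1\{z>t\}\,dt.
\]
Write $w_i=w(X_i)$ and let $\zeta_i$ be independent uniform signs. Every vector $(\mathbf 1\{h(U_i)>t\})_{i=1}^n$ belongs to $A$, so
\[
 \sup_{h\in\mc H}\frac1n\sum_i\zeta_iw_i\ell(h(U_i),Y_i)
 \leq\frac1n\sum_i\zeta_iw_i\ell(-\mc B,Y_i)
 +\int_{-\mc B}^{\mc B}\max_{a\in A}\frac1n\sum_i\zeta_iw_i(\sigma(t)-Y_i)a_i\,dt.
\]
Average over the signs. The first term on the right has mean zero. By (F2), the integrand has mean at most $e^M\sqrt{2\log|A|/n}$. The lemma now follows from \eqref{eq:count} and (F1).
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}
\begin{proof}
We may assume $K_U=[0,1]^d$, because the first layer absorbs an affine change of variables. Two units can carry a value through a layer or take its absolute value, since $z=\varrho(z)-\varrho(-z)$ and $|z|=\varrho(z)+\varrho(-z)$.

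\emph{Reduction to products.} Let $K=\lceil N^{2/d}\rceil$. For $v\in\{0,1/K,\ldots,1\}^d$, let $T_v$ be the Taylor polynomial of $f$ of order $\alpha$ at $v$, and put $\psi_v(u)=\prod_{j=1}^d\varrho(1-K|u_j-v_j|)$. These at most $3^dN^2$ functions are nonnegative and sum to one on the cube, and $\psi_v(u)=0$ unless $\|u-v\|_\infty<1/K$. Taylor's theorem gives $|f(u)-T_v(u)|\leq C\|u-v\|_\infty^\beta$. Hence, on the cube,
\[
 \Big|f-\sum_v\psi_vT_v\Big|\leq CK^{-\beta}\leq CN^{-2\beta/d}.
\]
Expanding each $T_v$ in monomials gives $\sum_v\psi_vT_v=\sum_{i=1}^Jb_ip_i$ with $J\leq CN^2$ and $|b_i|\leq C$. Each $p_i$ is a product of at most $d+\alpha$ factors of the form $u_j$ or $\varrho(1-K|u_j-v_j|)$. Every factor takes values in $[0,1]$ and is computed exactly by a network of fixed size.

\emph{One product.} The tent map $\tau(x)=2x-4\varrho(x-1/2)$ sends $[0,1]$ to itself. The function $q(x)=x(1-x)$ satisfies $4q=\tau+q\circ\tau$, as one checks on each half of the interval. Iterating this identity $k$ times gives
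\[
 Q_k(x):=x-\sum_{s=1}^k4^{-s}\tau^{\circ s}(x)
 =x^2+4^{-k}q(\tau^{\circ k}(x))\in[x^2,\,x^2+4^{-k}].
\]
A network that keeps the current iterate and partial sum computes $Q_k$ with fixed width and depth $O(k)$. For $x,y\in[0,1]$, the number $Q_k((x+y)/2)-Q_k(|x-y|/2)$, projected onto $[0,1]$, is within $4^{-k}$ of $xy$. Multiply the factors of $p_i$ one at a time in this way. All factors lie in $[0,1]$, so each step increases the error by at most $4^{-k}$. We obtain a network $\tilde p_i$ of width at most $C$ and depth at most $Ck$ with $|\tilde p_i-p_i|\leq(d+\alpha)4^{-k}$. The choice $k=\lceil(2+2\beta/d)\log(eN)\rceil$ yields
\[
 \Big|f-\sum_{i=1}^Jb_i\tilde p_i\Big|\leq CN^{-2\beta/d}+CN^24^{-k}\leq CN^{-2\beta/d}.
\]

\emph{The sum.} Divide the $J$ networks into $\lceil N\rceil$ groups of at most $CN$. Place the networks of each group side by side and the groups one after another, carrying $u$ and the running sum through all layers. This computes $\sum_ib_i\tilde p_i$ with width at most $CN$ and depth at most $CNk\leq CN\log(eN)$. Clipping adds one layer and does not increase the error, because $|f|\leq\mc B$.
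\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Condition on $(\hat R,w)$. By independence, the prediction fold is still i.i.d.\ from $P_{\mc S}$. Put $\epsilon=\min\{1,c_1/C_0\}$. If $\epsilon N_n\geq1$, Lemma \ref{lem:approx} with $f=h_0$ and $N=\epsilon N_n\leq n$ gives a network $g\in\mc H$ such that
\[
 \sup_{K_U}|g-h_0|^2\leq CN_n^{-4\beta/d}.
\]
If $\epsilon N_n<1$, any fixed $g\in\mc H$ satisfies this bound with $C=4\mc B^2\epsilon^{-4\beta/d}$. In both cases $g$ does not depend on the prediction fold, so $\E\widehat{\mc R}_w(\hat h)\leq\E\widehat{\mc R}_w(g)=\mc R_w(g)$. Lemmas \ref{lem:compare} and \ref{lem:stochastic} then give
\begin{align*}
 \E\,\mc E_{\mc T}(\hat h,\hat R)
 &\leq C_re^M\Big(\E\{\mc R_w(\hat h)-\widehat{\mc R}_w(\hat h)\}+\mc R_w(g)-\mc R_w(h_0)\Big)\\
 &\leq C\Big(N_n^2\,n^{-1/2}\log^{5/2}(en)+N_n^{-4\beta/d}\Big).
\end{align*}
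Both $N_n^2n^{-1/2}$ and $N_n^{-4\beta/d}$ equal $n^{-\beta/(2\beta+d)}$. The constant does not depend on $(\hat R,w)$, so averaging over them proves \eqref{eq:main}.
\end{proof}

\subsection{Preliminary Lemmas}\label{app:facts}
Below, $\zeta_1,\ldots,\zeta_n$ are independent uniform signs, independent of the data.

\medskip\noindent
(F1) \textit{Symmetrization} \citep[Lemma 26.2]{shalev2014}. For i.i.d.\ $O_1,\ldots,O_n$ and a uniformly bounded class $\mc G$ of functions,
\[
 \E\sup_{G\in\mc G}\Big\{\E G(O_1)-\frac1n\sum_iG(O_i)\Big\}
 \leq2\,\E\sup_{G\in\mc G}\frac1n\sum_i\zeta_iG(O_i).
\]

\noindent
(F2) \textit{Massart's inequality} \citep[Theorem 3.7]{mohri2018}. For a nonempty finite set $V\subset[-b,b]^n$,
\[
 \E\max_{v\in V}\frac1n\sum_i\zeta_iv_i\leq b\sqrt{\frac{2\log|V|}n}.
\]

\noindent
(F3) \textit{Warren's bound} (\citealp{warren1968}; in this form, \citealp[Theorem 8.3]{anthony1999}). Let $\pi_1,\ldots,\pi_k$ be real polynomials of degree at most $L$ in $S\leq k$ variables, where $L\geq1$. As $\theta$ ranges over $\R^S$, the vector $(\mathbf 1\{\pi_j(\theta)>0\})_{j=1}^k$ takes at most $2(2ekL/S)^S$ values.

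\end{document}
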